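# Nonexpansive fixed point problems in arbitrary finite-dimensional norms reduce to contractions of uniformly convex and uniformly smooth spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that approximating a fixed point of a nonexpansive mapping, in an arbitrary finite-dimensional norm given by an oracle, reduces to the same problem for a contraction of a uniformly convex and uniformly smooth space. The reduction takes time polynomial in the dimension and the number of digits required. The new space is almost isometric to $\ell_p^N$, for any fixed rational $1<p<\infty$, and its moduli are of power type with constants independent of the problem. For $p\ne2$ the two power types are those of $\ell_p$. For $p=2$ one of them is $2$ and the other is arbitrarily close to $2$. Consequently, extending the recent polynomial-time algorithms for $\ell_p$ norms to one explicit, arbitrarily small renorming of $\ell_p$ would solve simple stochastic games in polynomial time. The reduction is a stationary multistep scheme with scalar coefficients and one evaluation per step. We also prove that such a scheme can make both power types equal to $2$, with uniform constants, only if its contraction gap is doubly exponentially small.

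*Keywords:* Nonexpansive mapping, uniformly convex space, uniformly smooth space, multistep iteration, polynomial-time reduction.

*2020 MSC:* 47H09, 47J26, 46B20, 68Q25.

## 1. Introduction

Let $C$ be a closed convex subset of a real Banach space $E$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction with gap* $\vartheta>0$ if it is $(1-\vartheta)$-Lipschitz. Given $n\ge1$, we consider the problem of finding $y\in C$ such that
$$\|y-Ty\|\le 2^{-n}.\tag{1}$$

Iterative methods outside Hilbert space are usually studied under the assumption that $E$ is uniformly convex and uniformly smooth. In that setting, let $J$ be the normalized duality mapping and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Following the hybrid approach of Matsushita and Takahashi [13], Harbau [9] proposed an inertial method for pseudomonotone equilibrium problems and fixed point problems. It is built on the steps
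$$\begin{cases}\theta_k=x_k+\alpha_k(x_k-x_{k-1}),\\ C_{k+1}=\{z\in C_k:\phi(z,u_k)\le\phi(z,\theta_k)\},\\ x_{k+1}=\Pi_{C_{k+1}}x_0,\end{cases}\tag{2}$$
where $u_k$ is computed from $\theta_k$ and $\Pi$ is the generalized projection. The inertial term is meant to increase the speed.

The mappings in [9] are quasi-$\phi$-nonexpansive, so every evaluation yields a half-space containing the fixed points. In a Hilbert space this covers the nonexpansive mappings that have a fixed point. In other spaces it generally does not. This raises the following question.

*Do uniform convexity and uniform smoothness allow (1) to be solved quickly for mappings that are nonexpansive in the norm itself?*

In dimension $d$, we take "quickly" to mean in time polynomial in $d$ and $n$. For the Euclidean norm, half-space cuts achieve this; see Huang, Khachiyan and Sikorski [11]. Polynomially many *evaluations* suffice for contractions in the maximum norm (Chen, Li and Yannakakis [3]) and in every $\ell_p$ norm (Haslebacher, Lill, Schnider and Weber [10]). Daskalakis, Farina and Zhang [5] obtained polynomial *time* for even $p$. The preprint [17] does so on the cube for every fixed $1\le p<\infty$.

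For the maximum norm, Soleymani and Farina [15] gave a quasipolynomial algorithm. A polynomial one would solve Condon's simple stochastic games [4] in polynomial time, which to our knowledge remains open. These results might suggest that the remaining difficulty comes from the corners and flat faces of the unit ball.

We show that it does not. Consider stationary multistep schemes on $(\mathbb R^d)^m$ of the form
$$(S_Tx)_k=\sum_{j=1}^m\alpha_{kj}x_j+v_k\,T\Big(\sum_{j=1}^m\omega_jx_j\Big),\qquad 1\le k\le m,\tag{3}$$
with real coefficients. The inertial Mann iteration with constant parameters is an example.

We construct a scheme of polynomial size that turns every nonexpansive mapping of a given finite-dimensional space into a contraction of a space almost isometric to $\ell_p^N$ (Theorem 3.4). That space has smoothness of power type $s$ and convexity of power type $q$, for any fixed rational numbers satisfying
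$$1<s\le\min\{p,2\},\qquad \max\{p,2\}\le q<\infty,\qquad s<q.\tag{4}$$
A polynomial-time method for these spaces would therefore work for all norms (Corollary 3.5). A single renorming of $\ell_p$ already contains the maximum-norm problem (Theorem 3.6). Finally, the condition $s<q$ is necessary for schemes of the form (3) with a gap of polynomial bit length (Theorem 3.7).

The closest hardness result we know is that of Daskalakis, Tzamos and Zampetakis [6], which concerns general metrics rather than norms. Our scheme computes Browder's approximants [2]. It uses widely separated time scales, a classical device in matrix stabilization [7]. The main new ingredient is the Lyapunov inequality of Lemma 3.3.

## 2. Preliminaries

We write $|\cdot|_p$ for the $\ell_p$ norm and put $p'=p/(p-1)$. The moduli of convexity and smoothness of $E$ are
$$\delta_E(t)=\inf\Big\{1-\tfrac12\|x+y\|:\ \|x\|=\|y\|=1,\ \|x-y\|\ge t\Big\},\qquad 0\le t\le2,$$
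$$\rho_E(t)=\sup\Big\{\tfrac12(\|x+ty\|+\|x-ty\|)-1:\ \|x\|=\|y\|=1\Big\},\qquad t\ge0.$$
We say that $E$ has *power types* $(s,q)$, with constants $c_1,c_2>0$, if $\rho_E(t)\le c_1t^s$ and $\delta_E(t)\ge c_2t^q$.

**Lemma 2.1** ([12, Section 1.e]). *If $E$ has power types $(s,q)$, then $E^*$ has power types $(q',s')$, with constants depending only on $s,q,c_1,c_2$.*

**Lemma 2.2** ([1, 16]). *If $E$ has power types $(2,2)$, there is $K\ge1$, depending only on $c_1,c_2$, such that for all $x,y\in E$,*
$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)\ge\|x\|^2+K^{-1}\|y\|^2,\qquad \|Jx-Jy\|_*\le K\|x-y\|.\tag{5}$$

**Definition 2.3.** An instance of the *fixed point problem* consists of:

- integers $d,n\ge1$ and a norm on $\mathbb R^d$ with $2^{-n}|x|_2\le\|x\|\le2^n|x|_2$;
- a compact convex set $C$ with $0\in C\subset\{\|x\|\le2^n\}$;
- a nonexpansive mapping $T:C\to C$.

A solution is a rational point $y\in C$ satisfying (1).

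The set $C$ has a separation oracle. The norm and $T$ are given by oracles that return their values at rational points to any requested number of digits, with answers of polynomial length. The mapping is evaluated only on $C$. *Polynomial time* means a number of oracle calls and bit operations polynomial in $d$ and $n$.

We use the following standard consequences of the ellipsoid method.

**Lemma 2.4** ([8, Chapter 4]). *Fix a rational $p\in(1,\infty)$, and let a norm be given as above.*

1. *One can compute in polynomial time a rational linear change of variables after which $|x|_p\le\|x\|\le8d^2|x|_p$.*
2. *The dual norm, and the minimum over a ball of a convex function given by a value oracle, can be computed in time polynomial in the input size and the number of digits required.*

**Lemma 2.5** ([4]; see also [3, 10]). *If (1) can be solved in polynomial time for all self-mappings of $[0,1]^d$ that are nonexpansive in $|\cdot|_\infty$, then simple stochastic games can be solved in polynomial time.*

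## 3. Main Results

Let $X=(\mathbb R^d,\|\cdot\|)$ satisfy
$$|x|_p\le\|x\|\le D|x|_p\tag{6}$$
for an integer $D\ge1$. Given $n\ge1$, we use the scheme
$$\begin{cases}
m=128n^2D^2,\quad \beta=n/m,\quad \gamma=1-2^{-n},\\
P_k=(1-\beta)^{m-k},\quad 0\le k\le m,\\
\pi_k=P_k-P_{k-1}=\beta P_k,\quad 1\le k\le m,\\
y(x)=\gamma\sum_{j=1}^m\pi_j\sigma_jx_j,\\
(S_Tx)_k=(1-\eta_k)x_k+\eta_k\sigma_k^{-1}Ty(x),\quad 1\le k\le m.
\end{cases}\tag{7}$$
Here $x=(x_1,\dots,x_m)\in\mathbb R^N$ with $N=md$. The scales $\sigma_k\ge1$ and the steps $\eta_k\in(0,1]$ are chosen below. Note that
$$4^{-n}\le P_0\le2^{-n},\qquad \sum_k\pi_k=1-P_0.$$

In the next three lemmas we assume
$$p\ge2,\qquad 1<s\le2,\qquad s<p,\qquad 0<\kappa\le\tfrac12.$$
The other cases of (4) will follow by duality.

**Lemma 3.1.** *Let $f$ be an even, convex, differentiable function on $\ell_p^N$ or $\ell_p$, with $f(0)=0$ and*
$$|\nabla f(x)|_{p'}\le\kappa,\qquad|\nabla f(x)-\nabla f(y)|_{p'}\le\kappa|x-y|_p^{s-1}.\tag{8}$$
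*Put $\Phi=|\cdot|_p^p+f$. Then $\{\Phi\le1\}$ is the unit ball of a norm satisfying*
$$|x|_p\le\|x\|_Y\le(1-\kappa)^{-1}|x|_p.$$
*This norm has power types $(s,p)$, with constants depending only on $p$ and $s$. Moreover,*
$$1-\|z\|_Y\ge\frac{1-\Phi(z)}{p+1}\qquad\text{whenever }\Phi(z)\le1.\tag{9}$$

*Proof.* The comparison of norms follows from $0\le f\le\kappa|\cdot|_p$. The function $\Phi$ is $(p+1)$-Lipschitz on the unit ball of $\ell_p$. Comparing its values at $z$ and $z/\|z\|_Y$ gives (9); the case $z=0$ is trivial.

Let $\|x\|_Y=\|y\|_Y=1$. If $\|x-y\|_Y\ge t$, then $|x-y|_p\ge t/2$. Clarkson's inequality and the convexity of $f$ give
$$\Phi\Big(\frac{x+y}2\Big)\le1-(t/4)^p.$$
Hence $\delta_Y(t)\ge(t/4)^p/(p+1)$ by (9).

Since $p\ge2$, the derivative of $|\cdot|_p^p$ is Lipschitz on bounded sets, uniformly in the dimension. Thus there is $c_0=c_0(p,s)\ge1$ such that
$$\Phi(x+z)\le\Phi(x)+\langle z,\nabla\Phi(x)\rangle+c_0|z|_p^s\qquad(|x|_p\le1,\ |z|_p\le2).\tag{10}$$

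The functional $\nabla\Phi(x)$ is nonzero and supports the unit ball of $Y$ at $x$. We can therefore write $y=\alpha x+y'$, with $|\alpha|\le1$, $\langle y',\nabla\Phi(x)\rangle=0$ and $|y'|_p\le2$. For $t\le1/2$,
$$x\pm ty=(1\pm t\alpha)(x+t_\pm y'),\qquad|t_\pm|\le2t.$$
Convexity gives $\|z\|_Y\le\max\{1,\Phi(z)\}$, so (10) yields $\|x+t_\pm y'\|_Y\le1+16c_0t^s$. Averaging over the two signs gives $\rho_Y(t)\le16c_0t^s$. For $t\ge1/2$ this follows from $\rho_Y(t)\le t$. ∎

We now construct $f$. First smooth the norm of $X$ by a Moreau envelope [14]:
$$\nu(u)^2=(1+2^{-n})\min_{z\in\mathbb R^d}\big\{\|z\|^2+2^nD^2|u-z|_2^2\big\}.$$
Then $\nu$ is a norm, and $\nabla(\nu^2/2)$ is $2^{n+1}D^2$-Lipschitz in the Euclidean norm. Since $\|u\|\le\|z\|+D|u-z|_2$, the Cauchy–Schwarz inequality gives $\|u\|\le\nu(u)$. Taking $z=u$ gives an upper bound, so
$$|u|_p\le\|u\|\le\nu(u)\le(1+2^{-n})\|u\|\le2D|u|_p.\tag{11}$$

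Let $b\ge16D$. Put $R_k=b^{2k-1}$ for $1\le k\le m$, and put $R_0=0$ and $R_{m+1}=\infty$. Define a continuous function $\ell$, affine between consecutive $R_k$, by
$$\ell(R_k)=R_k/P_k\quad(0\le k\le m),\qquad \ell(t)=t\quad(t\ge R_m).$$
All its slopes lie in $(0,4^n]$. Set $\lambda(t)=4m\,t^{p-2}\ell(t)$. This function is increasing and satisfies
$$4m(1-\beta)t^{p-1}\le P_j\lambda(t)\le4m\,t^{p-1}\qquad(R_j<t\le R_{j+1},\ 0\le j\le m),\tag{12}$$
$$\lambda(R_k)\le\tfrac18\lambda(R_{k+1})\qquad(1\le k<m).\tag{13}$$
Indeed, $(1-\beta)t\le P_j\ell(t)\le t$ holds at the endpoints of each bounded interval and therefore throughout it. The case $j=m$ is immediate, and (13) follows from $b^2(1-\beta)\ge8$.

Finally, define
$$F_k(t)=\pi_kb^{-2k(p-1)}\int_0^t\lambda\big(\min\{b^{2k}\tau,R_k\}\big)\,d\tau,\qquad f(x)=\sum_{k=1}^mF_k(\nu(x_k)).\tag{14}$$

**Lemma 3.2.** *There is a power of two $b\ge16D$, with $b^p$ an integer and $\log b=O(n+\log(dD/\kappa))$, for which $f$ satisfies the hypotheses of Lemma 3.1.*

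*Proof.* Each $F_k$ is convex and increasing, with $F_k(0)=F_k'(0)=0$. Hence $f$ is even, convex and continuously differentiable.

Put $K_0=4^{n+1}m$. Then $\lambda(t)\le K_0t^{p-1}$, and $\lambda'(t)\le pK_0t^{p-2}$ almost everywhere. Since $F_k'$ is constant for $t\ge1/b$,
$$F_k'\le K_0b^{1-p},\qquad\max\{F_k''(t),F_k'(t)/t\}\le pK_0b^{2-p}.$$
Almost everywhere, therefore,
$$0\preceq\nabla^2(F_k\circ\nu)=F_k''\,\nabla\nu\otimes\nabla\nu+F_k'\,\nabla^2\nu\preceq pK_0b^{2-p}\,\nabla^2(\nu^2/2).$$

Let $K_1=2^{n+1}pND^2K_0$, which does not depend on $b$. As a map from $\ell_p^N$ to $\ell_{p'}^N$, the gradient of $f$ is bounded by $K_1b^{1-p}$ and is $K_1b^{2-p}$-Lipschitz. Furthermore,
$$\min\{2K_1b^{1-p},\,K_1b^{2-p}t\}\le2K_1b^{s-p}t^{s-1}.$$
Thus (8) holds as soon as $b^{p-s}\ge2K_1/\kappa$. Since $p>s$ and $p$ is rational, a suitable $b$ exists. ∎

Although $f$ is very small, it changes the Lyapunov inequality substantially. In the next proof, the $\ell_p$ term controls one critical level $j$, while $f$ controls all the faster levels $k>j$.

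**Lemma 3.3.** *Let $|x|_p\le1$ and $u_k=b^{2k}x_k$. Suppose that $w\in\mathbb R^d$ satisfies*
$$\nu(w)\le\sum_k\pi_k\nu(u_k).$$
*Define $a\in\mathbb R^N$ by $a_k=b^{2k(p-1)}(u_k-w)$. Then*
$$\langle a,\nabla\Phi(x)\rangle\ge\frac12\sum_k|u_k|_p^p.$$

*Proof.* Put $r=\nu(w)$ and $r_k=\nu(u_k)$. For $u_k\ne0$ we have $\langle u_k-w,\nabla\nu(u_k)\rangle\ge r_k-r$. Using also the convexity of $|\cdot|_p^p$ and the bound $|w|_p\le r$, we obtain
$$\langle a,\nabla\Phi(x)\rangle\ge\sum_k|u_k|_p^p-mr^p+\sum_kI_k,\tag{15}$$
where
$$I_k=\pi_k\lambda(\min\{r_k,R_k\})(r_k-r).$$
If $r=0$, the assertion follows. Otherwise choose $j\in\{0,\dots,m\}$ with $R_j<r\le R_{j+1}$. We use the conventions $u_0=0$ and $r_0=0$.

For $k>j$ we have $R_k\ge r$, so the monotonicity of $\lambda$ gives $I_k\ge\pi_k\lambda(r)(r_k-r)$. The hypothesis on $w$ then yields
$$\sum_{k>j}I_k\ge\lambda(r)\Big(P_jr-\sum_{1\le k\le j}\pi_kr_k\Big).$$

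For $1\le k<j$, (11) and (13) give
$$r_k\le2Db^{2j-2}\le R_j/8\le r/8,\qquad I_k\ge-\pi_k\lambda(r)r/8.$$
If $j\ge1$, we also have $I_j\ge-\beta P_j\lambda(r)r$.

Adding these estimates and using (12) with $m\beta=n$, we find
$$\sum_kI_k\ge P_j\lambda(r)\big[(\tfrac34-\beta)r-\beta r_j\big]\ge2mr^p-8nD\,r^{p-1}|u_j|_p.$$
If $|u_j|_p\le16nDr$, the subtracted term is at most $mr^p$. Otherwise it is at most $|u_j|_p^p/2$, because $p\ge2$. In both cases (15) gives the result. ∎

**Theorem 3.4.** *Fix rational $p,s,q$ satisfying (4). Let $X$ satisfy (6), let $n\ge1$, and let $\kappa\in(0,1/2]$ be a power of two. There are rational parameters $\sigma_k,\eta_k$ in (7), rational numbers $\vartheta,Q>0$, and a normed space $Y=(\mathbb R^N,\|\cdot\|_Y)$ with the following properties.*

1. *We have $(1-\kappa)|x|_p\le\|x\|_Y\le(1-\kappa)^{-1}|x|_p$. The space $Y$ has power types $(s,q)$, with constants depending only on $p,s,q$.*
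2. *If $C\subset X$ is convex, $0\in C$ and $T:C\to C$ is nonexpansive, then $S_T$ is a contraction of $\widetilde C=\prod_k\sigma_k^{-1}C$ in the norm of $Y$, with gap $\vartheta$.*
3. *For such $T$, for $x\in\widetilde C$ and for $y=y(x)$,*
$$\|y-Ty\|\le2^{1-n}\|Ty\|+Q\|x-S_Tx\|_Y.\tag{16}$$
4. *The numbers $\sigma_k,\eta_k,\vartheta,Q$ depend only on $d,D,n,\kappa$ and the fixed exponents. They can be computed in time polynomial in $d,D,n,\log(1/\kappa)$. Given the norm oracle of $X$, the norms and duality mappings of $Y$ and $Y^*$ can be evaluated in time polynomial in these quantities, the input length and the number of digits required.*

*Proof.* In Steps 1 and 2 we construct $Y$ so that
$$\|S_M\|_{Y\to Y}\le1-\vartheta\qquad\text{for every linear }M\text{ with }\|M\|_{X\to X}\le1.\tag{17}$$

**Step 1: the case $p\ge2$ and $s<p$.** Take $b$, $f$ and $Y$ from Lemmas 3.1 and 3.2. Property 1 holds because $q\ge p$. Put
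$$A=3mDb^{2mp},\qquad\sigma_k=b^{2k},\qquad\eta_k=\eta b^{2kp},$$
where $\eta$ is a power of two such that
$$\eta A\le1,\qquad c_0\eta^{s-1}A^s\le2^{-p-2},\qquad\log(1/\eta)=O(m\log b).$$

Let $\|x\|_Y=1$, so that $1/2\le|x|_p\le1$. Put $u_k=\sigma_kx_k$ and $w=My(x)$. By (11),
$$\nu(w)\le(1+2^{-n})\gamma\sum_k\pi_k\|u_k\|\le\sum_k\pi_k\nu(u_k).$$
Moreover, $S_Mx=x-\eta a$, with $a$ as in Lemma 3.3. Since $|u_k|_p\le b^{2m}$ and $|w|_p\le2Db^{2m}$, we have $|a|_p\le A$. Lemma 3.3 and (10) give
$$\Phi(S_Mx)\le1-2^{-p-1}\eta+c_0(\eta A)^s\le1-2^{-p-2}\eta.$$
By (9), inequality (17) holds with $\vartheta$ a fixed positive rational multiple of $\eta$.

**Step 2: the remaining cases.** By (4), we now have $p\le2$ and $p<q$. Thus Step 1 applies to the triple $(p',q',s')$.

Apply it to $X^*$ with the norm $D\|\cdot\|_*$, which satisfies (6) for $p'$. This gives a space $\widehat Y$, scales $\widehat\sigma_k$, steps $\eta_k$ and a scheme $\widehat S$. Keep the steps, and set
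$$Y=\widehat Y^*,\qquad\sigma_k=\frac{\eta_k}{\eta\,\pi_k\widehat\sigma_k}\ge1.$$
The $(k,j)$ block of $S_M$, apart from the diagonal term $(1-\eta_k)I$, equals
$$\gamma\frac{\eta_k\pi_j\sigma_j}{\sigma_k}M=\gamma\frac{\eta_j\pi_k\widehat\sigma_k}{\widehat\sigma_j}M.$$
Hence $S_M=(\widehat S_{M^*})^*$, and (17) follows. Property 1 follows from Lemma 2.1.

**Step 3: nonlinear mappings.** Since $0\in C$, we have $y(x)\in C$ for $x\in\widetilde C$. By convexity, $S_T$ maps $\widetilde C$ into itself.

Given $x,x'\in\widetilde C$, the Hahn–Banach theorem provides a linear map $M$ of rank at most one such that
$$\|M\|\le1,\qquad M\big(y(x)-y(x')\big)=Ty(x)-Ty(x').$$
Then $S_Tx-S_Tx'=S_M(x-x')$, so (17) proves property 2.

**Step 4: recovering an approximate fixed point.** We have $\sigma_kx_k-Ty=(\sigma_k/\eta_k)(x-S_Tx)_k$. Therefore
$$y-Ty=\gamma\sum_k\frac{\pi_k\sigma_k}{\eta_k}(x-S_Tx)_k-\big[1-\gamma(1-P_0)\big]Ty.$$
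The quantity in brackets is at most $2^{1-n}$. Thus (16) holds with $Q=2D\max_k\sigma_k/\eta_k$.

**Step 5: computation.** All the parameters are explicit and have bit length $O(m\log b)$. Lemma 2.4 allows us to evaluate dual norms and $\nu$. The functions $F_k$ are explicit piecewise sums of powers, so $\Phi$ can be evaluated in polynomial time.

For the norm of Lemma 3.1, convexity gives $\big|\|z\|_Y-1\big|\le|\Phi(z)-1|$. We can therefore compute that norm by bisection along rays, and its dual by Lemma 2.4. Both norms have smoothness of power type, so difference quotients compute their duality mappings in polynomial time. ∎

**Corollary 3.5.** *Fix $p,s,q,\kappa$ as in Theorem 3.4. The following statements are equivalent.*

1. *The fixed point problem of Definition 2.3 can be solved in polynomial time for arbitrary norms.*
2. *It can be solved in polynomial time for contractions of spaces having property 1 of Theorem 3.4, when oracles for $J$ and $J^{-1}$ are also supplied.*

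*Proof.* The second problem is a special case of the first. Conversely, take an arbitrary instance and use Lemma 2.4 to arrange (6) with $D=8d^2$. Apply Theorem 3.4 with $2n+2$ in place of $n$.

The oracles for $(Y,\widetilde C,S_T)$ can be simulated in polynomial time. Use the assumed algorithm to find $x\in\widetilde C$ with $\|x-S_Tx\|_Y\le2^{-n-1}/Q$. This requires only polynomially many digits. Since $\|Ty\|\le2^n$, (16) shows that $y(x)$ satisfies (1). ∎

Neither a norm oracle nor a complicated domain is needed for the consequence concerning games.

**Theorem 3.6.** *Fix $p,s,q,\kappa$ as in Theorem 3.4. There is a renorming $E$ of $\ell_p$ with the following properties.*

1. *We have $(1-\kappa)|x|_p\le\|x\|_E\le(1-\kappa)^{-1}|x|_p$, and $E$ has power types $(s,q)$.*
2. *The norm of $E_N$, the span of the first $N$ coordinates, is computable in polynomial time, uniformly in $N$.*
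3. *Problem (1) for $|\cdot|_\infty$-nonexpansive self-mappings of unit cubes reduces in polynomial time to problem (1) for contractions of $[0,1]^N\subset E_N$.*

*In particular, a polynomial-time algorithm for these contractions would solve simple stochastic games in polynomial time.*

*Proof.* Split the coordinates into consecutive blocks of lengths $128i^5$, for $i\ge1$. On block $i$, use the construction for
$$X_i=(\mathbb R^i,\,i|\cdot|_\infty),\qquad D=n=i,\qquad\kappa_i=2^{-i}\kappa.$$

In the case of Step 1, let $f_i$ be the resulting function. The sum $f(x)=\sum_if_i(x^{(i)})$ satisfies (8) on $\ell_p$, so Lemma 3.1 defines $E$. Each block is isometric to the corresponding space $Y_i$. Since every $f_i$ is nonnegative, coordinate projections onto unions of blocks have norm one.

In the case of Step 2, make this construction with the spaces $X_i^*$ and take the dual. The same conclusions hold because the block projections have norm one. In both cases, properties 1 and 2 follow from Lemmas 3.1 and 2.1 and Step 5.

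Now let $T:[0,1]^d\to[0,1]^d$ be nonexpansive in $|\cdot|_\infty$, and let $2^{-n}$ be the required accuracy. Put $i=d+n+2$. Extend $T$ to $\mathbb R^i$ by clipping the first $d$ inputs to $[0,1]$, ignoring the other inputs, and making the additional outputs zero.

By Theorem 3.4, $S_T$ is a contraction of all of $Y_i$. Since $\sigma_k\ge1$, formula (7) shows that it preserves the unit cube. Precompose it with the projection onto block $i$. The result is a contraction of the unit cube in the span of the first $i$ blocks, whose dimension is polynomial in $i$.

Projection onto block $i$ does not increase the residual. Hence a point with residual at most $2^{-n-1}/Q$ gives, by (16), a point $y$ with $|y-Ty|_\infty\le2^{-n}$. Clipping its first $d$ coordinates solves the original problem. The last assertion follows from Lemma 2.5. ∎

It remains to examine the pair $s=q=2$. Write a general scheme (3) as
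$$S_T=U+V\circ T\circ W,$$
where $U,V,W$ are the linear maps given by its scalar coefficients. If $I-U$ is invertible, then $W(I-U)^{-1}V=(1-\varepsilon)I$ for a number $\varepsilon$, which we call the *discount*. A fixed point $x$ of $S_T$ gives a solution $y=Wx$ of $y=(1-\varepsilon)Ty$. Scheme (7) has $2^{-n}\le\varepsilon\le2^{1-n}$.

**Theorem 3.7.** *Let $X=\ell_\infty^2$, and consider a scheme (3), with any $m$, whose discount satisfies $0<\varepsilon<1/8$. Suppose that a norm on $X^m$ satisfies (5), and that (17) holds in this norm with $0<\vartheta\le1$. Then*
$$K\ge\frac1{60B^2\sqrt\varepsilon},\qquad\text{where }B=\Big\lceil\log_2\frac2{\varepsilon\vartheta^2}\Big\rceil.$$

*Proof.* Put $H=I-U$ and $A_M=H-VMW$. By (17),
$$\|(t+A_M)x\|\ge t\|x\|\qquad(t>0,\ \|M\|\le1).\tag{18}$$
For $t\ge0$, let $Z_t=(t+H)^{-1}V$, and write $WZ_t=(1-\varepsilon(t))I$. Then $\varepsilon(0)=\varepsilon$ and
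$$(t+A_I)Z_r=(t-r)Z_r+\varepsilon(r)V.\tag{19}$$
Taking $r=t$ shows that $\varepsilon(t)$ never vanishes. By continuity it is positive.

**Step 1: choosing a slow scale.** We have $\|(t+H)^{-1}\|\le1/(t+\vartheta)$. Also, $\|VMW\|=\frac12\|S_M-S_{-M}\|\le1$ whenever $\|M\|\le1$. Choosing $M$ of rank one gives $\|V\|\|W\|\le1$. Consequently,
$$\varepsilon(2)\ge\tfrac12,\qquad|\varepsilon(t)-\varepsilon|\le t/\vartheta^2,\qquad\varepsilon(2^{1-B})\le2\varepsilon.$$
Starting from $2^{1-B}$, double $t$ until $\varepsilon(t)>4\varepsilon$. This takes at most $B$ steps. Hence some power of two $a\in[2^{1-B},1]$ satisfies
$$\varepsilon(a)\le4\varepsilon,\qquad h:=1-\frac{\varepsilon(a)}{\varepsilon(2a)}\ge\frac1{2B}.$$

Interchanging the basis vectors $e_1,e_2$ of $X$ if necessary, and rescaling the norm, we may assume that
$$\|Z_ae_1\|\le\|Z_ae_2\|=a^{-1/2}.$$
Write $y_t=Z_te_2$.

**Step 2: using convexity.** Put $z=(Z_a-(1-h)Z_{2a})e_1$. Then $Wz=he_1$, and (19) gives $(2a+A_I)z=aZ_ae_1$. Thus
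$$\|z\|\le\frac1{2\sqrt a},\qquad\|A_Iz\|\le2\sqrt a.$$
The maps $M_\pm\xi=\xi_1(e_1\pm e_2)$ have norm one on $X$, and
$$(t+A_{M_\pm})(z\pm hy_t)=(t+A_I)z.$$
By (18), $\|z\pm hy_t\|\le\|z\|+2\sqrt a/t$. For $t\ge a$, the first inequality in (5) now gives $h^2\|y_t\|^2/K\le6/t$. Hence
$$t\|y_t\|^2\le\Omega:=24KB^2\qquad(t\ge a).\tag{20}$$

**Step 3: a lower bound.** Define $\chi(t)=t\langle y_t,Jy_a\rangle$, so that $\chi(a)=1$. Let $\chi^*$ be its maximum over the powers of two in $[a,2]$.

Put $\tau=\varepsilon(a)/\varepsilon(2)\le8\varepsilon$. By (19), $(2+A_I)(y_a-\tau y_2)=(2-a)y_a$. Therefore
$$\|y_a-\tau y_2\|\le(1-a/2)\|y_a\|.$$
Pairing with $Jy_a$ gives $\tau\chi(2)\ge1$, so
$$\chi^*\ge\frac1{8\varepsilon}.\tag{21}$$

**Step 4: using smoothness.** Let $t\in[2a,2]$ be a power of two. The linear map $R=t(t+H)^{-1}$ is nonexpansive, and
$$(I-R)y_r=\frac{ty_t-ry_r}{t-r}\qquad(r<t).$$
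Put $x=y_a-2By_{t/2}$ and
$$\zeta=t(I-R)x=\frac t{t-a}(ty_t-ay_a)-4B\Big(ty_t-\frac t2y_{t/2}\Big).$$
Then $\langle\zeta,Jx\rangle\ge0$. From (20) and the second inequality in (5),
$$\|\zeta\|\le12B\sqrt{t\Omega},\qquad\|Jx-Jy_a\|_*\le3BK\sqrt{\Omega/t}.$$
It follows that
$$0\le\langle\zeta,Jy_a\rangle+36B^2K\Omega\le2\chi^*-4B\big(\chi(t)-\chi(t/2)\big)+36B^2K\Omega.$$
Summing at most $B$ of these inequalities gives $\chi^*\le1+\chi^*/2+9B^2K\Omega$. Thus $\chi^*\le434K^2B^4$. Together with (21), this proves the theorem. ∎

**Remark 3.8.** If $K$ stays bounded as $\varepsilon\to0$, Theorem 3.7 forces $\log(1/\vartheta)$ to be at least of order $\varepsilon^{-1/4}$. Thus Theorem 3.4 fails for $s=q=2$, even if (7) is replaced by any other scheme (3) with discount of order $2^{-n}$.

**Remark 3.9.** For $p\ne2$ we may take $s=\min\{p,2\}$ and $q=\max\{p,2\}$. The space $E$ of Theorem 3.6 is then almost isometric to $\ell_p$ and has the same power types. Any extension of [5, 17] using only these geometric properties would solve simple stochastic games in polynomial time. For $p=2$, the theorem applies both to $2$-uniformly convex, uniformly smooth spaces and to $2$-uniformly smooth, uniformly convex spaces.

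## 4. Numerical example

Let $X=(\mathbb R^2,2|\cdot|_\infty)$, let $C=[0,1]^2$, and define
$$T(y_1,y_2)=\big(\max\{y_1,\tfrac12\},\ |y_1-\tfrac34|\big).$$
This mapping is nonexpansive. Its fixed point set
$$\{(t,|t-\tfrac34|):\ \tfrac12\le t\le1\}$$
is not convex. Hence $T$ is not nonexpansive for any strictly convex norm on $\mathbb R^2$, and renorming alone cannot give Theorem 3.4.

Take $p=2$, $D=2$ and $n=10$. Then (7) has
$$m=51200,\qquad\beta=1/5120,\qquad P_0\approx4.536\times10^{-5}.$$
Its discount is $\varepsilon=1-\gamma(1-P_0)\approx1.022\times10^{-3}$.

By Theorem 3.4, $S_T$ is a contraction in an almost Euclidean norm on $\mathbb R^{102400}$. Its unique fixed point has $x_k=\sigma_k^{-1}Ty$, where $y=(1-\varepsilon)Ty$. Solving this equation gives
$$y=(1-\varepsilon)\Big(\frac12,\ \frac14+\frac\varepsilon2\Big)\approx(0.4995,\ 0.2503).$$
Thus $\|Ty\|=1$ and $\|y-Ty\|=\varepsilon\le2^{-9}$, in agreement with (16).

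## 5. Conclusion

For polynomial-time computation at high accuracy, the fixed point problem in uniformly convex and uniformly smooth spaces is equivalent to the problem in arbitrary finite-dimensional norms. This holds for every rational pair of power types $1<s\le2\le q$ other than $(2,2)$. It also holds for norms arbitrarily close to the Euclidean one.

These results are reductions, not unconditional lower bounds on running time. Theorem 3.7 excludes the pair $(2,2)$ for schemes of the form (3), but it does not determine the complexity of the fixed point problem in spaces with those power types.
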